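# Sharp accuracy bounds for Bishop–Phelps scalarization of ε-efficiency with $\ell_q$ norms

Claude

*Autonomous unpublished manuscript*

**Abstract** A Bishop–Phelps coradiant set can certify that a point is ε-efficient. This paper studies how small ε can be in such a certificate. We consider Kutateladze's ε-efficiency for $p\ge3$ objectives with values in $[0,1]$, and norms $\|My\|_q$, $1\le q<\infty$, where the matrix $M$ may be adapted to the problem. Let $\rho(p,q)$ be the infimum of the tolerances at which all weakly efficient points can be certified. We prove that $\rho(p,q)=1-2/p$ for $q\le2$ and for all $q$ up to $\frac{\ln2}{2}p+O(1)$, and that the constant $\frac{\ln 2}{2}$ is optimal. With $\sigma=(p-1)\ln(p-1)/(2q)$, we prove that $\rho(p,q)\sim\min\{1,\sigma\}$ whenever $p+q\to\infty$. If the Bishop–Phelps set may be translated, the best tolerance is asymptotic to $\sigma/(1+\sigma)$ for $q\ge2$ and $p\to\infty$, while it is zero for $q=1$. All lower bounds come from one problem with $p+1$ feasible points.

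**Keywords** Multiobjective optimization · ε-Efficiency · Bishop–Phelps coradiant set · Scalarization · Hlawka's inequality

## 1 Introduction

A scalarization of a multiobjective problem serves two purposes. It produces candidate solutions, and it proves that they cannot be improved by much. For the second purpose one needs to know which tolerances the scalar problem is able to prove.

Approximate efficiency goes back to Kutateladze [15]. Gutiérrez et al. [10] placed his notion and several later ones in the framework of coradiant sets. Kasimbeyli [13,14] scalarized nonconvex problems by the functionals $\langle\ell,y\rangle+\alpha\|y\|$. Sayadi-bander et al. [18] joined these two lines of work. They defined Bishop–Phelps (BP) coradiant sets and augmented ε-duals, and derived ε-efficiency from approximate minimality of such a functional.

García-Castaño and Melguizo-Padial developed this approach in normed spaces. Under a separation hypothesis, they showed in [4] that a BP coradiant set separates two coradiant sets after one of them is rescaled by a sufficiently small factor. In [5] they weakened the assumption that a norm base exists, which fails for Kutateladze's set. Finite families of separating functionals are studied in [6], and related scalarizations in [7,9]. These works give conditions under which a scalarization exists. Tight bounds in terms of the number of objectives are known for a different task, the approximation of the Pareto set by minimizers of weighted sums or weighted norms [2,11]. To our knowledge, the dependence of the scheme of [18] on the number of objectives has not been determined, even for the Euclidean norm.

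This paper treats Kutateladze's set, $p\ge3$ objectives with values in $[0,1]$, and all norms $\|My\|_q$ with $1\le q<\infty$. Every tolerance above $1$ is then trivial, and weighted sums reach $1-1/p$ in the worst case. We show that a Euclidean or $\ell_1$ term improves this only to $1-2/p$, whatever the matrix $M$. Raising $q$ gives no further gain until $q$ is about $\frac{\ln2}{2}p$. For large $p$, a fixed tolerance $\varepsilon<1$ is first reached when $q$ is about $p\ln p/(2\varepsilon)$.

The problem turns out to be one about the triangle inequality: how much of its deficit for $p$ vectors must remain in some subfamily of $p-1$ vectors? For $q\le2$ the answer follows from the classical Hlawka–Djoković inequality [3,12]. That inequality fails in $\ell_q$ for $q>\ln3/\ln(3/2)$; see [16,17] for recent work on the three-vector case. The main work here is for $q>2$, where we obtain estimates that are asymptotically sharp in $p$ and $q$ together.

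Section 2 defines certificates and their accuracy. Section 3 describes the augmented dual and proves the basic inequalities. Section 4 contains the extremal examples and the main theorems. Section 5 deals with translated BP sets, and Sect. 6 concludes.

## 2 Preliminaries

Consider the problem
$$\min\{f(x):x\in X\},\qquad f:X\to[0,1]^p,$$
and set $A:=f(X)$. Unless stated otherwise, $p\ge3$ and $1\le q<\infty$. The unit vectors of $\mathbb R^p$ are $e_1,\dots,e_p$, their sum is $e$, and $t_+:=\max\{t,0\}$. Inequalities between vectors are componentwise.

A set $C$ is coradiant if $tC\subseteq C$ for all $t>1$. We use Kutateladze's coradiant set
$$C:=e+\mathbb R^p_+,\qquad C(\varepsilon):=\varepsilon C=\varepsilon e+\mathbb R^p_+\quad(\varepsilon>0).$$

**Definition 1** [10,15] An element $\bar y\in A$ is *ε-efficient* if $(\bar y-C(\varepsilon))\cap A=\emptyset$.

An element $\bar y\in A$ is *weakly efficient* if for every $y\in A$ there is an $i$ with $\bar y_i\le y_i$. This holds exactly when $\bar y$ is ε-efficient for every $\varepsilon>0$.

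Given a norm and $\lambda>0$, the augmented ε-dual of [18] is
$$C^{a*}_\lambda(\varepsilon)=\{(\ell,\alpha)\in\mathbb R^p\times\mathbb R_+:\ \langle\ell,y\rangle-\alpha\|y\|\ge\lambda\ \text{ for all }y\in C(\varepsilon)\}.$$

**Definition 2** An *ε-certificate* for $\bar y\in A$ consists of a norm, a number $\lambda>0$ and a pair $(\ell,\alpha)\in C^{a*}_\lambda(\varepsilon)$ such that
$$\langle\ell,y-\bar y\rangle+\alpha\|y-\bar y\|>-\lambda\qquad\text{for all }y\in A.\tag{1}$$

Equivalently, the BP coradiant set $\{y:\langle\ell,y\rangle-\alpha\|y\|\ge\lambda\}$ contains $C(\varepsilon)$ and misses $\bar y-A$. Hence a certificate proves ε-efficiency.

Inequality (1) is the scalar condition of [18, Theorem 6 and Corollary 1]. The functional $T(y):=\langle\ell,y\rangle+\alpha\|y\|$ is subadditive. Therefore (1) also holds if $T(\bar y-a)<T(y-a)+\lambda$ for some reference point $a$ and all $y\in A$. In particular, it holds for the points produced by [18, Theorem 5].

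Let $\mathcal N_q$ be the class of norms $\|y\|=\|My\|_q$, where $M$ is a real $m\times p$ matrix of rank $p$ and $m$ is arbitrary. Thus $\mathcal N_2$ consists of all inner product norms.

**Definition 3** The number $\rho(p,q)$ is the infimum of all $\varepsilon>0$ such that every weakly efficient element of every set $A\subseteq[0,1]^p$ has an ε-certificate with a norm in $\mathcal N_q$.

All the data of the certificate, including $M$, may depend on $A$ and $\bar y$. The lower bounds will use only the set
$$A_p:=\{e,e_1,\dots,e_p\}$$
and its weakly efficient element $e$.

## 3 The augmented dual of Kutateladze's coradiant set

**Definition 4** A functional $\varphi:\mathbb R^p\to\mathbb R$ is *admissible* if
$$\varphi(y)=\langle\ell,y\rangle-\Big\|\sum_i y_iv_i\Big\|_q$$
for some vectors $v_1,\dots,v_p\in\mathbb R^m$ with $\|v_i\|_q\le\ell_i$. If also $\varphi(e)>0$, we set
$$r(\varphi):=\max_i\frac{\varphi(e-e_i)}{\varphi(e)}.$$

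An admissible functional is positively homogeneous and superadditive, and $\varphi(e_i)\ge0$. It is therefore nondecreasing in each coordinate. We use the notation
$$s:=\sum_iv_i,\qquad S:=\|s\|_q,\qquad B_i:=\|s-v_i\|_q.$$

The vectors $v_i$ need not be independent. They become so, and $\varphi$ stays admissible, if we replace $v_i$ by $(v_i,\delta e_i)$ and $\ell_i$ by $\ell_i+\delta$, with $\delta>0$. For small $\delta$ this preserves any finite list of strict inequalities between values of $\varphi$. We call this step *perturbation*.

**Lemma 1** *Let $\|\cdot\|\in\mathcal N_q$, $\alpha\ge0$ and $\varphi=\langle\ell,\cdot\rangle-\alpha\|\cdot\|$. Then $(\ell,\alpha)\in C^{a*}_\lambda(\varepsilon)$ if and only if $\varphi$ is admissible and $\varepsilon\varphi(e)\ge\lambda$.*

*Proof* Put $v_i=\alpha Me_i$. If $\varphi\ge\lambda$ on $C(\varepsilon)$, then $\varepsilon\varphi(e)\ge\lambda$ and
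$$\ell_i-\|v_i\|_q=\lim_{t\to\infty}\varphi(\varepsilon e+te_i)/t\ge0.$$
The converse follows from monotonicity. □

**Proposition 1** *We have*
$$\rho(p,q)=\inf\{r(\varphi):\varphi\text{ admissible},\ \varphi(e)>0\}.\tag{2}$$
*If $0<\varepsilon\le\rho(p,q)$, then $e\in A_p$ has no ε-certificate with a norm in $\mathcal N_q$. If $\varepsilon>\rho(p,q)$, then one such certificate works for all weakly efficient elements of all $A\subseteq[0,1]^p$.*

*Proof* By Lemma 1, a certificate for $e\in A_p$ gives an admissible $\varphi$ with $\varphi(e)>0$ and $\varphi(e-e_i)<\lambda\le\varepsilon\varphi(e)$ for all $i$. Thus $r(\varphi)<\varepsilon$.

Conversely, let $r(\varphi)<\varepsilon$. After perturbation, $\varphi=\langle\ell,\cdot\rangle-\|\cdot\|$ with a norm in $\mathcal N_q$. Set $\lambda=\varepsilon\varphi(e)$, so that $(\ell,1)\in C^{a*}_\lambda(\varepsilon)$. If $\bar y$ is weakly efficient and $y\in A$, then $\bar y-y\le e-e_i$ for some $i$. Hence $\varphi(\bar y-y)<\lambda$, which is (1). □

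**Remark 1** For weighted sums all $v_i$ vanish, and the least value of $r(\varphi)$ is $1-1/p$.

The next lemma is classical. Part (a) is the Hlawka–Djoković inequality [3,12] for subspaces of $L_1$; see [20]. Part (b) follows from the weighted Popoviciu inequality [19]; see also [8]. We include the short proofs.

**Lemma 2** *Let $\varphi$ be admissible.*

*(a) If $1\le q\le2$, then $\sum_iB_i\le\sum_i\ell_i+(p-2)S$.*

*(b) If $\sum_i\ell_i=1$ and all $\ell_i>0$, then for every $q\ge1$*
$$\sum_i(1-\ell_i)\Big(\frac{B_i}{1-\ell_i}\Big)^q\le1+(p-2)S^q.\tag{3}$$

*Proof* Real numbers $x_1,\dots,x_p$ with sum $x$ satisfy
$$\sum_i|x-x_i|\le\sum_i|x_i|+(p-2)|x|.\tag{4}$$
Indeed, we may assume $x\ge0$, and then (4) reads $\sum_i(x_i-x)_+\le\sum_i(x_i)_+-x$. If no $x_i$ exceeds $x$, the left side is zero and the right side is nonnegative. Otherwise one term satisfies $(x_i-x)_+=(x_i)_+-x$, and every other term is at most $(x_i)_+$.

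(a) For $q=1$, sum (4) over the coordinates. For $1<q\le2$, let $\xi$ have independent standard symmetric $q$-stable coordinates. Then $\mathbb E|\langle\xi,v\rangle|$ is a fixed positive multiple of $\|v\|_q$. Apply (4) to $x_i=\langle\xi,v_i\rangle$ and take expectations.

(b) Every convex $\Phi:\mathbb R\to\mathbb R$ satisfies
$$\sum_i(1-\ell_i)\Phi\Big(\frac{x-x_i}{1-\ell_i}\Big)\le\sum_i\ell_i\Phi\Big(\frac{x_i}{\ell_i}\Big)+(p-2)\Phi(x).$$
For affine $\Phi$ this is an equality. For $\Phi=|\cdot-t|$ it is (4) applied to the numbers $x_i-\ell_it$. On a finite set, every convex function agrees with an affine function plus a nonnegative combination of functions $|\cdot-t|$, which proves the general case. Now take $\Phi=|\cdot|^q$ and sum over the coordinates of the $v_i$. □

For $q>2$ we need a second inequality. Its starting point is the standard second derivative estimate behind the uniform smoothness of $\ell_q$ (cf. [1]).

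**Lemma 3** *Let $q\ge2$, $s\ne0$ and $a\ge\|v\|_q$. Let $\nu$ be the gradient of $\|\cdot\|_q$ at $s$. Then*
$$\big(a+\|s-v\|_q-\|s\|_q\big)\big(\|s-v\|_q-a\big)_+^{q-1}\le\big(a-\langle\nu,v\rangle\big)\|s\|_q^{q-1}.$$

*Proof* The right side is nonnegative, so we may assume $\|s-v\|_q>a$. For $t\in[0,1]$ put $B(t)=\|s-tv\|_q$ and $R(t)=B(t)-at$. The function $R$ is nonincreasing, so $B\ge R\ge R(1)>0$. Hence $B$ is twice continuously differentiable. Hölder's inequality gives
$$(B^q)''=q(q-1)\sum_k|s_k-tv_k|^{q-2}v_k^2\le q(q-1)B^{q-2}a^2,$$
where $k$ runs over the coordinates. Expanding the left side, we obtain
$$BB''\le(q-1)\big(a^2-B'^2\big).$$
Let $L=a+B'$. Then $L\ge0$, $L'=B''\ge0$ and $a^2-B'^2=-LR'$. Consequently
$$RL'\le BL'\le-(q-1)LR',$$
so $LR^{q-1}$ is nonincreasing. Since $a+B(1)-B(0)=\int_0^1L\le L(1)$,
$$\big(a+B(1)-B(0)\big)R(1)^{q-1}\le L(0)R(0)^{q-1}.$$
Finally, $L(0)=a-\langle\nu,v\rangle$ and $R(0)=\|s\|_q$. □

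Define
$$H(t):=1-\Big(\frac{1+(p-2)(1-t)^q}{p-1}\Big)^{1/q}\quad(0\le t\le1),\qquad h=h(p,q):=\frac{p-1}{2}H(2/p).$$
The function $H$ is concave and nondecreasing, and $H(0)=0$. Thus $H(t)/t$ is nonincreasing.

**Proposition 2** *Let $q\ge2$, and let $\varphi$ be admissible with $\varphi(e)>0$ and $r:=r(\varphi)<1-2/p$. Then*

*(a) $p(1-r)(1-2/p)^{q-1}\le1$;*

*(b) $r/(1-r)\ge h$;*

*(c) $r\ge h$, or else $p(1-r)\big(1-\frac{2r}{p-2}\big)^{q-1}\le1$.*

*Proof* Scale $\varphi$ so that $\sum_i\ell_i=1$, and put $g=\varphi(e)=1-S$. Since $\varphi(e)-\varphi(e-e_i)=\ell_i+B_i-S$, we have
$$0<(1-r)g\le\ell_i+B_i-S\le2\ell_i.\tag{5}$$
Hence all $\ell_i$ are positive. Summing (5) gives $g\le g_0:=\frac{2}{p(1-r)}<1$, so $S>0$.

Apply Lemma 3 with $v=v_i$ and $a=\ell_i$, and sum over $i$. By (5) and $\sum_i\langle\nu,v_i\rangle=S$,
$$(1-r)g\sum_i\big(S+(1-r)g-2\ell_i\big)_+^{q-1}\le gS^{q-1}.$$
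The function $t\mapsto t_+^{q-1}$ is convex, so Jensen's inequality yields
$$p(1-r)\big(1-w(g)\big)_+^{q-1}\le1,\qquad w(t):=\frac{2/p-(1-r)t}{1-t}.\tag{6}$$
Because $1-r>2/p$, the function $w$ decreases on $[0,1)$. As $w(0)=2/p$, this proves (a). As $w(2/p)=2r/(p-2)$, it also gives the second alternative in (c) when $g\ge2/p$.

Next, apply Jensen's inequality to (3) with the weights $(1-\ell_i)/(p-1)$. This gives $\sum_iB_i\le(p-1)(1-H(g))$. On the other hand, $B_i\ge1-\ell_i-rg$. Therefore
$$\frac{pr}{p-1}\ge\frac{H(g)}{g}.\tag{7}$$
If $g\le2/p$, then (7) gives $r\ge h$, which completes (c). In all cases $H(g)/g\ge H(g_0)/g_0\ge H(2/p)/g_0$, and (7) gives (b). □

## 4 Accuracy of scalarization

Three examples provide the upper bounds.

**Example 1** Let $v_i=e_i-e/p$ and $\ell_i=a:=\|v_1\|_q$. Then $s=0$, $\varphi(e)=pa$ and $\varphi(e-e_i)=(p-2)a$. Hence $\rho(p,q)\le1-2/p$ for every $q$.

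**Example 2** Let $j$ be an integer with $1\le j\le p-2$ and $j\equiv p\pmod2$. Form the matrix whose $m$ rows are all vectors in $\{-1,1\}^p$ with sum $j$. Let $v_i$ be its $i$-th column multiplied by $m^{-1/q}$, and let $\ell_i=1$. A fraction $(p-j)/(2p)$ of each column is negative. Thus $S=j$, all $B_i$ have a common value $B$, and
$$B^q=\frac{p-j}{2p}(j+1)^q+\frac{p+j}{2p}(j-1)^q,\qquad 1-r(\varphi)=\frac{1+B-j}{p-j}.\tag{8}$$
For $p=3$ these vectors are the usual counterexample to Hlawka's inequality for large $q$.

**Example 3** Let $q\ge2$, $\beta=1-q^{-1/2}$, $v_i=e-(1+\beta)e_i$ and $\ell_i=a:=(p-1+\beta^q)^{1/q}$. Then $s=(p-1-\beta)e$, and the $i$-th coordinate of $s-v_i$ is $p-1$. So $\varphi(e-e_i)\le(p-1)(a-1)$. Also
$$a\ge(p-1)^{1/q}\ge p^{1/q}\Big(1-\frac1{q(p-1)}\Big),$$
which gives $\varphi(e)=pa-(p-1-\beta)p^{1/q}\ge1+\beta-\frac3{2q}$. Hence
$$\rho(p,q)\le\frac{(p-1)\big((p-1+\beta^q)^{1/q}-1\big)}{1+\beta-3/(2q)}.\tag{9}$$

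The first theorem shows that Example 1 is optimal over a long range of exponents, and locates the end of that range.

**Theorem 1** *Let $p\ge3$ and*
$$q_p:=1+\frac{\ln2}{\ln\frac p{p-2}}=\frac{\ln2}{2}\,p+O(1).$$

*(a) If $1\le q\le\max\{2,q_p\}$, then $\rho(p,q)=1-2/p$.*

*(b) There is an absolute constant $c_0$ such that $\rho(p,q)<1-2/p$ whenever $q\ge\frac{\ln2}{2}p+c_0\sqrt p$.*

*Proof* (a) Example 1 gives the upper bound. For $q\le2$, Lemma 2(a) says that $\sum_i\varphi(e-e_i)\ge(p-2)\varphi(e)$, so $r(\varphi)\ge1-2/p$. For $2\le q\le q_p$ we have $(1-2/p)^{q-1}\ge1/2$. A functional with $r<1-2/p$ would then satisfy $p(1-r)\le2$ by Proposition 2(a), a contradiction.

(b) In Example 2 choose $j$ with $|j-\sqrt p|\le1$, and suppose that
$$q\ge\frac p2\Big(1+\frac1j\Big)\ln\frac{2p}{p-j}=\frac{\ln2}{2}p+O(\sqrt p).$$
By (8),
$$B\ge(j+1)\Big(\frac{p-j}{2p}\Big)^{1/q}\ge(j+1)\exp\Big(-\frac{2j}{p(j+1)}\Big)>j+1-\frac{2j}p.$$
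Thus $1+B-j>2(p-j)/p$, that is, $1-r(\varphi)>2/p$. □

For instance, with three objectives no Euclidean or $\ell_1$ certificate for $e\in A_3$ has tolerance $\varepsilon\le1/3$. With one hundred objectives and $q\le35$, no certificate for $e\in A_{100}$ has tolerance $\varepsilon\le0.98$.

The next theorem covers all exponents. From now on
$$\sigma=\sigma(p,q):=\frac{(p-1)\ln(p-1)}{2q}.$$

**Theorem 2** *As $p+q\to\infty$ with $p\ge3$ and $1\le q<\infty$,*
$$\rho(p,q)=(1+o(1))\min\{1,\sigma\}.$$

*Proof* By passing to subsequences, we may assume that $p$ is constant or tends to infinity. We may also assume that $\sigma\le1$ throughout or $\sigma>1$ throughout. If $\sigma\le1$, then $q\to\infty$ and $\ln(p-1)/q\to0$. If $\sigma>1$, then $p\to\infty$.

*Upper bound.* For $\sigma>1$ use Example 1. For $\sigma\le1$ use (9). There $\beta\to1$ and $\beta^q\le\exp(-\sqrt q)\to0$. So the numerator is $(2+o(1))\sigma$ and the denominator tends to $2$.

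*Estimate of $h$.* Suppose first that $\sigma\le1$, and put $E=(p-2)(1-2/p)^q$. If $p$ is constant, then $E\to0$. If $p\to\infty$, then
$$E\le(p-1)\exp(-2q/p)\le(p-1)^{1/p}\le2.$$
In both cases $\ln(1+E)=o(\ln(p-1))$, and so
$$h=\frac{p-1}2\Big(1-\exp\Big(-\frac{\ln(p-1)-\ln(1+E)}q\Big)\Big)=(1+o(1))\sigma.$$
Now suppose that $\sigma>1$, so that $q<q^*:=\frac12(p-1)\ln(p-1)$. Power means increase with the exponent. Hence $h(p,q)\ge h(p,q^*)$, and $h(p,q^*)\to1$ by the case just treated. In all cases
$$h\ge(1-o(1))\min\{1,\sigma\}.\tag{10}$$

*Lower bound for constant $p$.* Here $h\sim\sigma\to0$. Proposition 2(b) gives
$$\rho(p,q)\ge\min\Big\{1-\frac2p,\ \frac h{1+h}\Big\}=(1+o(1))\sigma.$$

*Lower bound for $p\to\infty$.* Let $r=r(\varphi)$ for an admissible $\varphi$. If $r\ge1-1/\ln p$, there is nothing to prove. If $r\ge h$, use (10). In the remaining case $r<1-2/p$ for large $p$. Then $q>2$ by Theorem 1, and the second alternative of Proposition 2(c) holds. Using $-\ln(1-t)\le t/(1-t)$, we obtain
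$$\ln p-\ln\ln p\le\ln\big(p(1-r)\big)\le-(q-1)\ln\Big(1-\frac{2r}{p-2}\Big)\le\frac{2qr}{p-4}.$$
Thus $r\ge(1-o(1))\sigma$. None of the error terms depends on $\varphi$, so (2) completes the proof. □

**Corollary 1** *Let $p\to\infty$.*

*(a) For fixed $\varepsilon\in(0,1)$,*
$$\inf\{q\ge1:\rho(p,q)<\varepsilon\}=(1+o(1))\frac{p\ln p}{2\varepsilon}.$$

*(b) Let $q\sim\frac\gamma2p\ln p$ with $\gamma>0$ fixed. If $\gamma\ge1$, then $\rho(p,q)\to1/\gamma$. If $\gamma<1$, then $1-\rho(p,q)=p^{\gamma-1+o(1)}$.*

*Proof* Everything except the last assertion follows from Theorem 2. Let $\gamma<1$. Proposition 2(a) gives
$$1-\rho(p,q)\le\frac1p\max\{2,(1-2/p)^{1-q}\}=p^{\gamma-1+o(1)}.$$
For the reverse bound take $j=p-2$ in (8). Then $B=(p-3)(1+Y)^{1/q}$, where
$$Y=\frac1p\Big(\Big(\frac{p-1}{p-3}\Big)^q-1\Big)=p^{\gamma-1+o(1)}.$$
Hence $1-r(\varphi)=\frac12(B-p+3)\ge\frac{p-3}{2q}\ln(1+Y)=p^{\gamma-1+o(1)}$. □

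**Remark 2** Some restriction on the norm is necessary. For $\|y\|=\max_k|\langle e,y\rangle-y_k|$ and $\ell=e$, the functional $\varphi=\langle\ell,\cdot\rangle-\|\cdot\|$ equals $\min_ky_k$ on $\mathbb R^p_+$. This is the Chebyshev scalarization, and it has $r(\varphi)=0$. It corresponds to $q=\infty$.

One may also try to gain accuracy by using several BP sets. An *$N$-fold ε-certificate* consists of $N$ choices of a norm in $\mathcal N_q$, a number $\lambda>0$ and a pair in the corresponding $C^{a*}_\lambda(\varepsilon)$, such that each $y\in A$ satisfies the inequality in (1) for at least one choice. This still proves ε-efficiency. Define $\rho_N(p,q)$ as in Definition 3, using $N$-fold certificates.

In dimensions $1$ and $2$ the infimum in (2) is zero, the latter by Example 1. Accordingly we set $\rho(1,q)=\rho(2,q)=0$.

**Theorem 3** *For $p\ge3$, $1\le q<\infty$ and $N\ge1$,*
$$\rho_N(p,q)=\rho(\lceil p/N\rceil,q).$$

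*Proof* Let $n=\lceil p/N\rceil$. In an $N$-fold certificate for $e\in A_p$, one functional satisfies $\varphi(e-e_i)<\varepsilon\varphi(e)$ for at least $n$ indices, say for $i=1,\dots,n$. The functional
$$\psi(z):=\varphi(z_1,\dots,z_n,z_1,\dots,z_1)$$
is admissible on $\mathbb R^n$. By monotonicity of $\varphi$ it satisfies $r(\psi)<\varepsilon$.

Conversely, let $\psi$ be admissible on $\mathbb R^n$ with $r(\psi)<\varepsilon$. Cover $\{1,\dots,p\}$ by $N$ sets of size $n$, apply $\psi$ to each of these groups of coordinates, and perturb. For each $i$, one of the resulting functionals satisfies $\varphi(e-e_i)<\varepsilon\varphi(e)$. Now argue as in Proposition 1. □

Thus $\lceil p/2\rceil$ functionals suffice for every $\varepsilon>0$. For $q\le2$ and $\varepsilon\le1/3$, no smaller number suffices.

## 5 Translated Bishop–Phelps sets

The norm in (1) is centered at $\bar y$. We now remove this restriction.

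**Definition 5** A *translated ε-certificate* for $\bar y\in A$ is a set
$$b+\{y:\langle\ell,y\rangle-\alpha\|y\|\ge\lambda\},\qquad b\in\mathbb R^p,\quad\alpha\ge0,\quad\lambda\in\mathbb R,\quad\|\cdot\|\in\mathcal N_q,$$
that contains $C(\varepsilon)$ and misses $\bar y-A$. The number $\tilde\rho(p,q)$ is defined as in Definition 3, using translated certificates.

This includes BP cones with an arbitrary vertex. Clearly $\tilde\rho\le\rho$.

**Lemma 4** *Let $0<\varepsilon<1$ and $c=1/(1-\varepsilon)$. If $e\in A_p$ has a translated ε-certificate, then some admissible $\varphi$ satisfies*
$$\varphi(e-ce_i)<0\qquad(i=1,\dots,p).\tag{11}$$
*Conversely, if such a $\varphi$ exists, then every weakly efficient element of every $A\subseteq[0,1]^p$ has a translated ε-certificate.*

*Proof* Let $\psi=\langle\ell,\cdot\rangle-\alpha\|\cdot\|$ come from a certificate for $e$. As in Lemma 1, it is admissible, with vectors $v_i=\alpha Me_i$. We have $\psi(e-e_i-b)<\lambda\le\psi(\varepsilon e-b)$. With $z=c(\varepsilon e-b)$ this becomes $\psi(z+e-ce_i)<\psi(z)$. Put $v_0=\sum_{k=1}^p z_kv_k$ and $\ell_0=\|v_0\|_q$. Then
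$$\ell_0+\sum_{k=1}^p\ell_k-c\ell_i<\|v_0+s-cv_i\|_q\qquad(i=1,\dots,p).$$
Replace $(\ell_1,v_1)$ by $(\ell_1+\ell_0,v_1+v_0)$. The new functional $\varphi$ is admissible. For $i\ne1$, the last display is exactly (11). For $i=1$, passing to (11) lowers the left side by $c\ell_0$ and the right side by at most $c\ell_0$.

Conversely, perturb $\varphi$ and take $b=\varepsilon e$, $\lambda=0$. The resulting set contains $C(\varepsilon)$. For each $y\in A$ there is an $i$ with $\bar y-y-b\le(e-ce_i)/c$, so $\varphi(\bar y-y-b)<0$. □

**Lemma 5** *Let $q\ge2$, $\|u\|_q\le1$ and $d\in\mathbb R^m$. The function*
$$W(x):=\frac{1-\|u+xd\|_q^q}{x}\qquad(x>0)$$
*is nonincreasing, and it is a convex function of $x^{2q-3}$.*

*Proof* The numerator is concave and is nonnegative at $0$, which gives the first assertion. Put $y=u+xd$ and $Z(x)=\|y\|_q^q$. Then
$$xZ'=q\sum_k|y_k|^{q-2}y_k(y_k-u_k),\qquad x^2Z''=q(q-1)\sum_k|y_k|^{q-2}(y_k-u_k)^2.$$
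Write $(y_k-u_k)^2=2y_k(y_k-u_k)+u_k^2-y_k^2$. By Young's inequality,
$$|y_k|^{q-2}(u_k^2-y_k^2)\le\tfrac2q\big(|u_k|^q-|y_k|^q\big).$$
Hence $x^2Z''\le2(q-1)(xZ'+1-Z)$. Substituting $Z=1-xW$ gives $xW''\ge(2q-4)W'$. Thus $x^{4-2q}W'$ is nondecreasing, which is the second assertion. □

**Theorem 4** *Let $p\ge3$.*

*(a) $\tilde\rho(p,1)=0$ and $\tilde\rho(p,2)=1-2/p$.*

*(b) As $p\to\infty$, uniformly for $2\le q<\infty$,*
$$\tilde\rho(p,q)=(1+o(1))\frac{\sigma}{1+\sigma}.$$

*Proof* Write $\eta=c-1$, so that $\varepsilon=\eta/(1+\eta)$. If (11) holds, then all $\ell_i$ are positive, since $\ell_i=0$ would give $\varphi(e-ce_i)=\varphi(e)\ge0$. For the lower bounds we scale so that $\sum_i\ell_i=1$. Then $S\le1$, and (11) reads
$$\|s-cv_i\|_q>1-c\ell_i\qquad(i=1,\dots,p).\tag{12}$$

(a) The $\ell_1$ conic functional $\langle e,y\rangle-\|y\|_1$ (cf. [14]) satisfies (11) for every $c>1$. So $\tilde\rho(p,1)=0$.

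Let $q=2$, and suppose that (12) holds with $c\le p/2$. If $c\ell_i<1$, then squaring (12) gives
$$2c(\ell_i-\langle s,v_i\rangle)>1-S^2.$$
At least one index is of this kind. If $c\ell_i\ge1$, the left side is at least $2(1-S)\ge1-S^2$. Summing over $i$ gives $2c(1-S^2)>p(1-S^2)$, a contradiction. So $c>p/2$, that is, $\varepsilon>1-2/p$. The upper bound follows from Theorem 1.

(b) For the upper bound take $v_i=p^{-1/q}(e-2e_i)$, $\ell_i=1$ and $\eta=(p-1)t$, where $t=\ln p/(2q)$. Keeping only the $i$-th coordinate of $s-cv_i$, we get
$$\varphi(e-ce_i)\le(p-1)\big(1-t-(1+t)\exp(-2t)\big)<0.$$
Since $\eta\sim\sigma$, Lemma 4 gives the upper bound.

For the lower bound assume (12), and put $\mu=2q-3\ge1$ and $D=1-S^q\ge0$. Let $W_i$ be the function of Lemma 5 for $u=v_i/\ell_i$ and $d=s-u$. Then $W_i(1)=D$. Whenever $\tau\ell_i<1$,
$$u+xd=\frac{s-\tau v_i}{1-\tau\ell_i}\qquad\text{at }x=\frac1{1-\tau\ell_i}.$$
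Take $\tau=1$ and $x_i=1/(1-\ell_i)$. Inequality (3) becomes
$$\sum_i\big(D-W_i(x_i)\big)\le2D,\tag{13}$$
and each term is nonnegative by Lemma 5.

Let $I=\{i:c\ell_i<1\}$. For $i\in I$ put $z_i=1/(1-c\ell_i)$. Then $1<x_i<z_i$, and $W_i(z_i)<0$ by (12). The convexity in Lemma 5 yields
$$D-W_i(x_i)>\theta_iD,\qquad\theta_i:=\frac{x_i^\mu-1}{z_i^\mu-1}.$$
If $I\ne\emptyset$, then (13) gives $D\sum_{i\in I}\theta_i<2D$, and hence $\sum_{i\in I}\theta_i<2$. By concavity of $t\mapsto1-(1-t)^\mu$,
$$\theta_i=\Big(\frac{1-c\ell_i}{1-\ell_i}\Big)^\mu\,\frac{1-(1-\ell_i)^\mu}{1-(1-c\ell_i)^\mu}\ge\frac1c\Big(1-\frac{\eta\ell_i}{1-\ell_i}\Big)^{2q}.$$
Therefore
$$\sum_{i\in I}\Big(1-\frac{\eta\ell_i}{1-\ell_i}\Big)^{2q}\le2c.\tag{14}$$

If $\eta>\ln p$, then $\varepsilon\ge1-o(1)$ and there is nothing to prove. Otherwise set $\delta=1/\ln p$. Since $\sum_i\ell_i=1$, at least $p/(1+\ln p)$ indices satisfy $\ell_i\le(1+\delta)/p$. For large $p$ they all lie in $I$. With $\omega=\eta(1+\delta)/(p-1-\delta)=o(1)$, inequality (14) gives
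$$p(1-\omega)^{2q}\le2(1+\ln p)^2.$$
Taking logarithms, we obtain $2q\omega\ge(1-o(1))\ln p$. Thus $\eta\ge(1-o(1))\sigma$ and $\varepsilon\ge(1-o(1))\sigma/(1+\sigma)$. All error terms are uniform in $q$ and $\varphi$. □

## 6 Conclusion

For Kutateladze's coradiant set and $p\ge3$ objectives with values in $[0,1]$, we have determined the worst-case accuracy of BP scalarization with norms $\|My\|_q$. The answer is exact for $q\le\max\{2,q_p\}$ and asymptotically exact as $p+q\to\infty$. For large $p$ there are two thresholds. The tolerance first drops below $1-2/p$ near $q=\frac{\ln2}2p$, and it moves away from $1$ only beyond $q=\frac12p\ln p$. Using $N$ functionals has the same effect as reducing the number of objectives to $\lceil p/N\rceil$. Translation removes the loss for $q=1$, but among exponents $q\ge2$ a fixed tolerance below $1$ still requires $q$ of order $p\ln p$.

We have not determined the exact exponent at which $\rho(p,q)$ leaves $1-2/p$ for a given $p$, nor the behavior of $\tilde\rho(p,q)$ for $1<q<2$.
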